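# FORCING TERMS FOR STIFF DISSIPATIVE SYSTEMS: AN ORDER BARRIER AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study implicit methods with constant stepsize $h$ for dissipative systems $y'=f(y)$, when at each time step an inexact Newton iteration reduces the error of a predictor only by a factor $\nu$. Convergence is required uniformly in stiffness and dimension. In the Euclidean norm, the implicit Euler method with linear extrapolation converges for every $\nu<1/3$, and no predictor in the span of the earlier iterates tolerates $\nu>1/3$. No A-stable one-leg method of order two tolerates a fixed $\nu>0$, however the predictor is formed from the earlier steps. The same holds for Runge–Kutta methods of order at least two whose coefficient matrix has its spectrum in the open right half-plane. Up to constants, the critical size of $\nu$ is $(h\log(1/h))^{1/4}$ for BDF2, and $(h\log(1/h))^{1/2-1/p}$ for implicit Euler in the $p$-norm, $2<p\le\infty$. For smooth solutions, under relative smoothness conditions on the Jacobian, BDF2 with cubic extrapolation and one unpreconditioned inexact Newton step keeps order two for forcing terms below the sharp bound $1/15$.

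*Key words and phrases.* Inexact Newton methods, forcing terms, stiff problems, order barriers.

## 1. INTRODUCTION

We consider the stiff initial value problem

$$y'=f(y),\qquad 0\le t\le1,\tag{1}$$

where $f:\mathbb R^N\to\mathbb R^N$. An implicit method with stepsize $h=1/M$ requires the solution $y_n^*$ of a nonlinear system $F_n(u)=0$ at each time $t_n=nh$. For large $N$ this system is treated by inexact Newton steps ([1], [2]) of the form

$$F_n'(u)s=-F_n(u)+r,\qquad \|Pr\|\le\theta\,\|PF_n(u)\|,\tag{2}$$

where $\theta$ is the forcing term and $P$ is an invertible scaling matrix.

The local theory of (2) was given in [3] for $P=I$ and in [4] for $P=F_n'(u)^{-1}$. Motivated in part by stiff integration, Morini [5] proved that local convergence is Q-linear in any prescribed norm, eventually with factor $\nu<1$, if $\theta\operatorname{cond}(PF_n')$ stays uniformly below $\nu$. An estimate of this kind leads to the following process, where $y_0,\dots,y_{K-1}$ are given:

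*For $n=K$ step 1 until $M$ do*

*Predict $y_n^0$ from the earlier steps*

*Accept some $y_n$ such that*

$$\|y_n-y_n^*\|\le\nu\,\|y_n^0-y_n^*\|.\tag{3}$$

The theory of a single system does not say how small $\nu$ must be for $y_n$ to approximate $y(t_n)$. Each iteration error enters the next predictor, and so it enlarges the error permitted at the next step.

For parabolic problems, Douglas, Dupont and Ewing [6] and Bramble, Pasciak, Sammon and Thomée [7] showed that a reduction factor independent of $h$ can suffice. Their arguments use the parabolic structure. The error caused by stopping Newton's iteration in stiff problems is studied in [8] and [9]. Fixed relative errors also occur in proximal methods [10], where the aim is to find a zero of $f$ and a correction step is added. We know of no earlier determination of the admissible $\nu$ for general dissipative problems, which include undamped oscillations.

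In this paper we show that, on this class, a fixed $\nu$ imposes an order barrier. Implicit Euler admits every $\nu<1/3$ in the Euclidean norm (Theorem 3.2). No A-stable one-leg method of order two admits a fixed $\nu>0$ (Theorem 4.1), so Dahlquist's barrier [11] drops from two to one. The Gauss and Radau IIA methods do not escape it (Theorem 4.2). In the following cases we find the critical size of $\nu$ up to a constant factor (Corollary 5.1).

| Method | Norm | Critical size of $\nu$ |
|---|---|---|
| BDF2 | Euclidean | $(h\log\frac1h)^{1/4}$ |
| A-stable one-leg, damping order $2d\ge4$ (Definition 2.1) | Euclidean | $(h\log\frac1h)^{1/2-1/(2d)}$ |
| implicit Euler | $p$-norm, $2<p\le\infty$ | $(h\log\frac1h)^{1/2-1/p}$ |
| implicit Euler | worst case over all norms | $(h\log\frac1h)^{1/2}$ |

As in the theory of B-convergence, these statements are uniform over a class of problems. The problems that give the lower bounds, and their dimension, depend on $h$. In Section 6 we show that a fixed forcing term is recovered for BDF2 under smoothness hypotheses of the type used in [5] and [8], with no restriction involving the condition number.

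## 2. PRELIMINARIES

A mapping $f$ is *dissipative* in the norm $\|\cdot\|$ if

$$\|u-v\|\le\|u-v-\tau(f(u)-f(v))\|\qquad\text{for all }u,v\text{ and }\tau>0.$$

In the Euclidean norm this means $\langle f(u)-f(v),u-v\rangle\le0$. In Sections 2–5, $f$ is continuously differentiable and dissipative, and $\|f(y(0))\|\le1$. Then $\|y'(t)\|\le1$, and $I-\tau f$ has a nonexpansive inverse on $\mathbb R^N$.

Let $w$ be the backward shift, $wy_n=y_{n-1}$, and let $\nabla=1-w$. A one-leg method ([12], Section V.6) is

$$\rho y_n=hf(\sigma y_n),\qquad \rho=\sum_{j=0}^k\alpha_jw^j,\quad\sigma=\sum_{j=0}^k\beta_jw^j.$$

We assume that the real polynomials $\rho,\sigma$ are coprime, that $k$ is the larger of their degrees, and that $\rho(1)=0$ and $-\rho'(1)=\sigma(1)=1$. We also assume A-stability, that is, $\operatorname{Re}(\rho(w)/\sigma(w))>0$ for complex $|w|<1$. Then $\alpha_0,\beta_0>0$. The function

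$$F_n(u)=\alpha_0u+\sum_{j\ge1}\alpha_jy_{n-j}-hf\Big(\beta_0u+\sum_{j\ge1}\beta_jy_{n-j}\Big)$$

has a unique zero $y_n^*$, and

$$\alpha_0\|u-y_n^*\|\le\|F_n(u)\|.\tag{4}$$

**Definition 2.1.** For $|w|=1$ let $E(w)=\operatorname{Re}\rho(w)\overline{\sigma(w)}$. The method has *damping order* $2d$ if $E(w)/|1-w|^{2d}$ lies between two positive constants.

Implicit Euler has $\rho=1-w$, $\sigma=1$ and $E=|1-w|^2/2$. BDF2 has $\rho=\frac32-2w+\frac12w^2$, $\sigma=1$ and $E=|1-w|^4/4$. Every method of order two has $E=O(|1-w|^4)$, since $(\rho/\sigma)(e^{-i\varphi})=i\varphi+O(\varphi^3)$ and the real part is even in $\varphi$.

**Definition 2.2.** A *predictor* is any rule that determines $y_n^0$ from $h$, $\nu$, the vectors $y_j$, $j<n$, and the values $F_j(y_j)$, $F_j'(y_j)$, $K\le j<n$. In particular, *$q$-point extrapolation* is $y_n^0=(1-\nabla^q)y_n$.

The number $K\ge k$ of starting values is fixed, with $K\ge q$ when extrapolation is used. We always take $M\ge K$ and $0<\nu<1$.

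**Definition 2.3.** For a given method, predictor and family of norms, let

$$\mathcal E(h,\nu)=\sup\ \max_{0\le n\le M}\|y_n-y(t_n)\|.$$

The supremum is over all $N$, all problems (1) as above, all starting values with $\|y_j-y(t_j)\|\le h$, and all sequences satisfying (3).

Unless otherwise stated, the positive constants $c,C,\nu_0$ and those in $O(\cdot)$ depend only on the method, on $K$, and on $p$ when a $p$-norm is used. We need two known results.

**Theorem 2.1** ([13]; [12], Section V.6). *There is a positive definite matrix $G=(G_{ij})_{i,j=0}^{k-1}$ such that every sequence in a Euclidean space satisfies*

$$\langle\rho v_n,\sigma v_n\rangle\ge\mathcal G_n-\mathcal G_{n-1},\qquad\mathcal G_n=\sum_{i,j}G_{ij}\langle v_{n-i},v_{n-j}\rangle.$$

**Theorem 2.2** ([14]). *In any norm, $\|(I-hf)^{-m}y(t)-y(t+mh)\|\le2h\sqrt m\,\|f(y(t))\|$.*

In Sections 2–5 we write

$$e_n=y_n-y_n^*,\qquad g_n=y_n^*-y_n^0,\qquad v_n=\nabla y_n,\qquad x_n=\sigma y_n-\beta_0e_n.$$

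For $n\ge K$ the process then reads

$$hf(x_n)=\rho y_n-\alpha_0e_n,\qquad\|e_n\|\le\nu\|g_n\|.\tag{5}$$

With extrapolation, the vectors $y_n^0,y_n^*,y_n$ for $n=K,K+1$ lie within $Ch$ of $y(0)$. To see this, apply (4) to the $u$ for which the argument of $f$ in $F_n(u)$ is $y(0)$.

## 3. CONVERGENCE IN THE EUCLIDEAN NORM

We first reduce convergence to a bound on the increments. For exactly solved multistep schemes, convergence on this class goes back to [15].

**Lemma 3.1.** *Let $\epsilon\ge h$. If $\|v_n\|\le\epsilon$ for $1\le n\le M$ and $\sum_{n=K}^M\|e_n\|^2\le\epsilon^2$, then $\max_n\|y_n-y(t_n)\|\le C\epsilon h^{-1/2}$.*

*Proof.* Write $\rho=(1-w)\rho_1$, so that $\rho_1(1)=1$. Let $Y(t)$ interpolate linearly the values $\rho_1y_n$ at $t_n$, $n\ge K-1$. On $(t_{n-1},t_n)$, (5) gives

$$Y'=f(x_n)+\alpha_0e_n/h,\qquad\|Y-x_n\|\le C\epsilon,\qquad\|f(x_n)-f(y)\|\le C\epsilon/h.$$

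Splitting $Y-y=(Y-x_n)+(x_n-y)$ and using dissipativity, we get

$$\frac{d}{dt}\|Y-y\|^2\le\frac Ch\big(\epsilon^2+\|e_n\|\,\|Y-y\|\big).$$

Initially $\|Y-y\|\le C\epsilon$, and $\sum\|e_n\|\le\epsilon h^{-1/2}$. Hence $D=\max\|Y-y\|$ satisfies $D^2\le C\epsilon^2/h+CD\epsilon h^{-1/2}$. Since $\|Y(t_n)-y_n\|\le C\epsilon$, the claim follows. □

**Theorem 3.1.** *Let the method have damping order $2d$, and use $q$-point extrapolation with $q\ge d+1$. In the Euclidean norm, for $\nu\le\nu_0$, we have $\mathcal E(h,\nu)\le C\sqrt h$ if $d=1$, and*

$$\mathcal E(h,\nu)\le C\sqrt h\,\exp\big(C\nu^{1/\kappa}/h\big)\tag{6}$$

*with $\kappa=\frac12-\frac1{2d}$ if $d\ge2$.*

*Proof.* By the Fejér–Riesz theorem, $E(w)-c|1-w|^{2d}=|\chi(w)|^2$ on the unit circle, for a real polynomial $\chi$ of degree at most $k$. Consider

$$\langle\rho v_n,\sigma v_n\rangle-c\|\nabla^dv_n\|^2-\|\chi v_n\|^2$$

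as a quadratic form in $v_n,\dots,v_{n-k}$. Each diagonal of its symmetric coefficient matrix has sum zero. The form is therefore a difference $\mathcal G_n'-\mathcal G_{n-1}'$, with a symmetric but possibly indefinite matrix $G'$. Take a convex combination of this identity, with a small weight, and Theorem 2.1. With a new positive definite $G$ and a smaller $c$, we obtain

$$\langle\rho v_n,\sigma v_n\rangle\ge\mathcal G_n-\mathcal G_{n-1}+c\|\nabla^dv_n\|^2.\tag{7}$$

For $n>K$, dissipativity at $x_n,x_{n-1}$ gives $\langle\rho v_n-\alpha_0\nabla e_n,\sigma v_n-\beta_0\nabla e_n\rangle\le0$. With $u_n=(\alpha_0\sigma+\beta_0\rho)v_n$, it follows that

$$\sum_{j=K+1}^n\langle\rho v_j,\sigma v_j\rangle\le\sum_{j=K+1}^n\langle\nabla e_j,u_j\rangle=\langle e_n,u_n\rangle-\langle e_K,u_{K+1}\rangle-\sum_{j=K+1}^{n-1}\langle e_j,\nabla u_{j+1}\rangle.\tag{8}$$

Put

$$S_i(n)=\sum_{j=i+1}^n\|\nabla^iv_j\|^2,\qquad X_n=\max_{1\le j\le n}\|v_j\|^2+S_d(n).$$

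We have $X_K\le Ch^2$. Since $g_j=\nabla^{q-1}v_j-e_j$, for $\nu\le1/2$ we also have $\|e_j\|\le2\nu\|\nabla^{q-1}v_j\|$. Thus $\sum_{j=K}^n\|e_j\|^2\le C\nu^2X_n$. As $X_n$ and $S_1(n)$ are nondecreasing, (7) and (8) yield

$$X_n\le Ch^2+C\nu X_n+C\nu\big(X_nS_1(n)\big)^{1/2}.\tag{9}$$

If $d=1$, then $S_1(n)\le X_n$, so $X_n\le Ch^2$ for small $\nu$.

If $d\ge2$, extend $v_1,\dots,v_n$ by zero to all integers. The $d$-th differences of this sequence have square sum at most $CX_n$. Parseval's identity and Hölder's inequality give $S_1(n)\le CX_n^{1/d}S_0(n)^{1-1/d}$. The last term of (9) is then at most $C\nu X_n^{1-\kappa}S_0(n)^\kappa$. For small $\nu$, Young's inequality gives

$$X_n\le Ch^2+C\nu^{1/\kappa}\sum_{j=1}^nX_j.$$

By Gronwall's lemma, $X_M\le Ch^2\exp(C\nu^{1/\kappa}/h)$. In both cases Lemma 3.1 completes the proof. □

For implicit Euler the threshold can be found exactly. With $z_n=y_n^*-y_{n-1}=hf(y_n^*)$ and linear extrapolation ($q=2$), we have for $n>K$

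$$y_n^*-y_{n-1}^*=z_n+e_{n-1},\qquad g_n=z_n-z_{n-1}-e_{n-1}.\tag{10}$$

**Theorem 3.2.** *Consider implicit Euler in the Euclidean norm.*

(i) *With linear extrapolation and $\nu<1/3$, we have $\mathcal E(h,\nu)\le C\sqrt h/(1-3\nu)$.*

(ii) *If $\nu>1/3$, there is $c=c(\nu,K)>0$ such that $\mathcal E(h,\nu)\ge ch\,e^{c/h}$ for every predictor with $y_n^0\in\operatorname{span}\{y_0,\dots,y_{n-1}\}$. Linear problems suffice for this bound.*

*Proof.* (i) Dissipativity gives $\langle z_n-z_{n-1},z_n+e_{n-1}\rangle\le0$. By (10), this is equivalent to

$$\|z_n\|^2+\|g_n+2e_{n-1}\|^2\le\|z_{n-1}\|^2+\|e_{n-1}\|^2.$$

Let $R^2=\sum_{n=K}^M\|e_n\|^2$. Summation gives $\|z_n\|\le\|z_K\|+R$ and $(\sum_{n>K}\|g_n\|^2)^{1/2}\le\|z_K\|+3R$. Hence $R\le\nu(Ch+3R)$. Since $v_n=z_n+e_n$, Lemma 3.1 applies with $\epsilon=Ch/(1-3\nu)$.

(ii) Give power series in $\zeta$ the $\ell^2$-norm of their coefficients, and let $T_*=\sum_{j\ge0}3^{-j}\zeta^j$. Then $\Pi(1/3)=\langle\Pi,T_*\rangle$ for every such series $\Pi$.

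The real polynomials $T=(1-\zeta)^2Q$ are dense, because a square summable sequence with vanishing second differences is zero. Taking $T$ close to $T_*$, and then $\lambda>1$ close to $1$, we obtain

$$\big\|T-(\lambda-1)(3\zeta-1)Q\big\|<3\nu\,|T(1/3)|/\|T_*\|.\tag{11}$$

Let $S$ be the cyclic shift on $\mathbb R^N$, with $N$ odd and $N>M+\deg Q+2$. A polynomial $\Pi$ of degree less than $N$ is identified isometrically with the first column of $\Pi(S^{-1})$. Take $y(t)\equiv0$ and

$$hf(u)=2(S-I)(S+I)^{-1}u,\qquad y_n=a\lambda^nS^n\big[(3\zeta-1)Q\big].$$

The matrix of $f$ is skew-symmetric, and $(I-hf)^{-1}=(I+S^{-1})(3S^{-1}-I)^{-1}$. Therefore

$$y_n^*=a\lambda^{n-1}S^{n-1}\big[(1+\zeta)Q\big],\qquad e_n=-a\lambda^{n-1}S^n\big[T-(\lambda-1)(3\zeta-1)Q\big].$$

If $y_n^0$ lies in the span of the earlier iterates, then

$$g_n=a\lambda^{n-1}S^{n-1}\big[(1+\zeta)Q-(3\zeta-1)Q\,\Pi\big]$$

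for some $\Pi$ of degree less than $n$. Whatever $\Pi$ is, the polynomial in brackets has the value $\frac43Q(1/3)=3T(1/3)$ at $\zeta=1/3$. Its norm is thus at least $3|T(1/3)|/\|T_*\|$, and (11) gives (3). The starting values are admissible if $a$ is a small multiple of $h$, and then $\|y_M\|\ge ch\lambda^M$. □

By (4), the test $\|F_n(y_n)\|\le\eta\|y_n-y_n^0\|$ implies (3) for implicit Euler, with $\nu=\eta/(1-\eta)$. Any fixed $\eta<1/4$ is therefore a computable sufficient control, and it involves no condition number.

## 4. THE ORDER BARRIER

In the following construction a slow wave drives one damped component in a way that cannot be predicted. The prediction error in that component permits an iteration error, which is spent on amplifying the wave. The problem is fixed step by step in response to the predictor, as with the resisting oracles of [16].

**Theorem 4.1.** *Assume one of the following:*

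(a) *the norm is Euclidean ($p=2$) and $E(w)=O(|1-w|^{2d})$ for an integer $d\ge2$;*

(b) *the norm is the $p$-norm, $2<p\le\infty$, and the method is implicit Euler ($d=1$).*

*Let $\kappa=1-\frac1p-\frac1{2d}$. Then, for every predictor,*

$$\mathcal E(h,\nu)\ge ch\,\exp\big(c\nu^{1/\kappa}/h\big).\tag{12}$$

*In case (a) this bound is attained by a process in which $\operatorname{cond}(F_n')\le C$ everywhere and each $y_n$ results from one step (2) from $y_n^0$, with $P=I$ and $\theta=\nu$.*

*Proof.* Let $\omega\le1/4$ be a small positive number, and put $\mu=\omega^{2d}$ and $\lambda=1+\mu$.

*The wave.* Fix a $C^\infty$ function $\psi\ge0$, supported in $[-2,2]$ and nonincreasing on $[0,\infty)$, with $\psi'\le-1$ on $[\frac12,\frac32]$. Define a vector $u(t)$ by

$$u(t)_i=a(t)\,\omega^{1/p}\,\psi(\omega(i-t)),\qquad a(t)=a(0)\lambda^t,\qquad|i|\le m.$$

Here $m$ is so large that no support reaches the ends of the index range for the times used below. If $S$ is the cyclic shift, then $u(t+1)=\lambda Su(t)$. For each fixed $j$,

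$$ca(t)\le\|u(t)\|\le Ca(t),\qquad\|(S-I)^ju(t)\|\le C\omega^ja(t),\qquad\|u''(t)\|\le C\omega^2a(t).\tag{13}$$

Moreover,

$$\|u(t)-u(t')\|\ge\tfrac12\omega\,a(t)\qquad\text{for }t'\le t-1.\tag{14}$$

Indeed, at least $1/(4\omega)$ indices satisfy $\omega(i-t)\in[\frac12,1]$, and at each of them $u(t)_i-u(t')_i\ge\omega^{1+1/p}a(t)$.

There is a real Laurent polynomial $\Gamma$ such that $\Gamma(S)$ is dissipative and $\rho(\zeta^{-1})-\Gamma(\zeta)\sigma(\zeta^{-1})$ is divisible by $(\zeta-1)^{2d}$. In case (b), take $\Gamma=\zeta-1$. In case (a), $(\rho/\sigma)(e^{-i\varphi})$ has real part $O(\varphi^{2d})$, and its imaginary part is an odd power series in $\sin\varphi$ near $0$. Truncating this series gives $\Gamma$ as a real odd polynomial in $\zeta-\zeta^{-1}$, so that $\Gamma(S)$ is skew-symmetric.

Put $Z=\Gamma(S)-\mu I$, $u_n=u(n)$, $\tau=-\sigma'(1)$ and $a_n=a(n+\tau)$. By (13) and Taylor's formula,

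$$\|\rho u_n-Z\sigma u_n\|\le C\mu a_n,\qquad\|\sigma u_n-u(n+\tau)\|\le C\omega^2a_n.\tag{15}$$

*The problem.* For $K\le n\le M$ let $\mathcal B_n$ be the closed ball with centre $u(n+\tau)$ and radius $\omega a_n/5$. By (14) these balls are disjoint, and for small $\omega$ none contains $0$.

Choose $C^\infty$ functions $\chi_n$ supported in $\mathcal B_n$, equal to $1$ on the concentric ball of half the radius, and with Lipschitz constant at most $20/(\omega a_n)$. They are obtained by mollifying a function of the distance to the centre. For signs $\varsigma_n=\pm1$ to be chosen, define

$$\phi=\delta\sum_{n=K}^M\varsigma_na_n\chi_n,\qquad\delta=\frac{\omega\mu^{1/p}}{20},\qquad hf(u,\xi)=\big(Zu,\ \phi(u)-\xi\big),$$

where $\xi$ is one additional coordinate. Since $f(0)=0$, we may take $y(t)\equiv0$.

The function $\phi$ has Lipschitz constant at most $\mu^{1/p}$, and this makes $f$ dissipative for all choices of signs. For $p<\infty$, take two points with difference $(b,\beta)$. Pairing the difference of the values of $hf$ with the gradient of $\|\cdot\|^p/p$ at $(b,\beta)$ gives at most

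$$-\mu\|b\|^p+\mu^{1/p}\|b\|\,|\beta|^{p-1}-|\beta|^p,$$

which is nonpositive by Young's inequality. For $p=\infty$, the Jacobian has a negative diagonal and is weakly diagonally dominant by rows.

*The process.* Take $y_n=(u_n,\xi_n)$, with $\xi_n=0$ for $n<K$. The starting values are admissible if $a(0)$ is a small multiple of $h$.

For $n\ge K$ write $y_n^*=(u_n^*,\xi_n^*)$. Then $(\alpha_0I-\beta_0Z)(u_n-u_n^*)=\rho u_n-Z\sigma u_n$, so $\|u_n-u_n^*\|\le C\mu a_n$. By (15), for small $\omega$ both $\sigma u_n$ and $\sigma u_n-\beta_0(u_n-u_n^*)$ lie in the interior of the set where $\chi_n=1$. Consequently

$$(\alpha_0+\beta_0)\xi_n^*=\varsigma_n\delta a_n-\sum_{j\ge1}(\alpha_j+\beta_j)\xi_{n-j}.$$

Set $\xi_n=\xi_n^*$. For $j<n$, the data $y_j$, $F_j(y_j)$, $F_j'(y_j)$ do not depend on $\varsigma_n,\dots,\varsigma_M$. Neither, then, does $y_n^0$. We can therefore choose the signs successively so that $\xi_n^*$ differs from the last coordinate of $y_n^0$ by at least $\delta a_n/(\alpha_0+\beta_0)$. This gives

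$$\|e_n\|/\|g_n\|\le C\mu/\delta\le C\mu^\kappa.$$

Choose $\omega$ so that $\mu$ is a sufficiently small constant times $\nu^{1/\kappa}$. Then (3) holds, and $\|y_M\|\ge ch\lambda^M$ proves (12).

In case (a), $F_n'$ is bounded, has a bounded inverse, and differs from a constant matrix by $O(\mu^{1/2})$. By (4) and $\kappa<1/2$,

$$\|F_n(y_n^0)+F_n'(y_n^0)(y_n-y_n^0)\|\le C\|e_n\|+C\mu^{1/2}\|g_n\|\le C\mu^\kappa\|F_n(y_n^0)\|.$$

A further reduction of the constant in the choice of $\mu$ gives the last assertion. □

The instability thus occurs even though every nonlinear system is well conditioned. More accurate starting values do not remove it: starting errors $h^l$, for any fixed $l$, only change the factor $h$ in (12) to $h^l$.

We now turn to a Runge–Kutta method with matrix $\mathsf A$, weights $\mathsf b$, abscissae $(c_i)=\mathsf A\mathbf 1$ and stability function $R$. The unknown is the stage vector $Y$, and we use the usual stiff implementation ([12], Section IV.8):

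$$F_n(Y)=Y-\mathbf 1\otimes y_{n-1}-h(\mathsf A\otimes I)f(Y),\qquad y_n=y_{n-1}+(\mathsf b^T\mathsf A^{-1}\otimes I)(Y_n-\mathbf 1\otimes y_{n-1}).$$

Condition (3) is imposed on $Y_n,Y_n^*,Y_n^0$. The predictor may use all earlier $y_j$, $Y_j$, $F_j(Y_j)$ and $F_j'(Y_j)$.

**Theorem 4.2.** *Let the Runge–Kutta method be consistent, let the eigenvalues of $\mathsf A$ have positive real parts, and let $|R(i\varphi)|=1+O(\varphi^{2d})$ with $d\ge2$. Then (12) holds in the Euclidean norm for every predictor, with $\kappa=\frac12-\frac1{2d}$. Problems with uniquely solvable stage equations suffice for this bound.*

*Proof.* We modify the preceding construction. Near $0$, the function $\arg R(i\varphi)$ is odd and analytic with derivative $1$. Inverting it and truncating as before, we find a real odd polynomial $\Gamma$ in $\zeta-\zeta^{-1}$ such that $R(\Gamma(\zeta))=\zeta+O(|\zeta-1|^{2d})$. Define $Z$ and $f$ as before, with $\tau=\max_ic_i-1$.

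The matrix $Z$ is normal, and its spectrum lies in a fixed compact subset of the closed left half-plane. On that half-plane $I-z\mathsf A$ is invertible. Hence the first blocks $u_{n,i}^*$ of the exact stages are uniquely determined. If the first block of $y_{n-1}$ is $u_{n-1}$, the spectral theorem and (13) give

$$\|R(Z)u_{n-1}-u_n\|\le C\mu a_n,\qquad\|u_{n,i}^*-u(n-1+c_i)\|\le C\omega^2a_n.$$

Since $\mathsf b^T\mathsf A^{-1}\ne0$, a change of size $O(\mu a_n)$ in these blocks makes the first block of $y_n$ equal to $u_n$. Let $Y_n$ be $Y_n^*$ with this change.

The last coordinates of the stages form the unique solution $\Xi$ of

$$(I+\mathsf A)\Xi=\xi_{n-1}\mathbf 1+\mathsf A\big(\phi(u_{n,i}^*)\big)_i.$$

By (14), the first blocks of the exact and accepted stages of step $n$ lie outside every $\mathcal B_l$ with $l>n$. So $Y_n^0$ depends only on the signs before $\varsigma_n$, and $Y_n^*$ only on those up to $\varsigma_n$.

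At a stage with largest abscissa we have $\chi_n=1$. Reversing $\varsigma_n$ therefore changes $\Xi$ by at least $c\delta a_n$, and one of the two signs gives $\|Y_n^*-Y_n^0\|\ge c\delta a_n/2$. We conclude as in Theorem 4.1. □

The condition on $R$ holds with $d=2$ whenever the order is at least two, because $|R(i\varphi)|^2$ is even. For Radau IIA with $s\ge2$ stages it holds with $d=s$. We do not prove a matching upper bound for Runge–Kutta methods.

## 5. CONVERGENCE IN OTHER NORMS

The condition of [5] for a single system has the same form in every norm. Theorem 4.1(b) shows that the admissible $\nu$ in time stepping depends on the norm. We now prove the matching upper bounds. The two-index recursion in the second part of the proof is of the type used in [14], [17] and [18].

**Theorem 5.1.** *For implicit Euler with linear extrapolation and $\nu\le\nu_0$, the bound (6) holds with $\kappa=\frac12-\frac1p$ in the $p$-norm, $2<p<\infty$. It holds with $\kappa=\frac12$ in every norm, with constants independent of the norm.*

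*Proof.* Theorem 2.2 and the nonexpansiveness of $(I-hf)^{-1}$ give

$$\|y_n-y(t_n)\|\le h+2\sqrt h+\sum_{j=K}^M\|e_j\|.$$

Since $x^\kappa\le e^x$ for $x\ge0$, it suffices to prove

$$\sum_{j=K}^M\|e_j\|\le C\sqrt h\,(\nu^{1/\kappa}/h)^\kappa\exp(C\nu^{1/\kappa}/h).\tag{16}$$

*The $p$-norm.* Let $\Phi=\|\cdot\|^p$ and $D(u,b)=\Phi(u)-\Phi(b)-\Phi'(b)(u-b)$. The corresponding scalar inequalities, together with Hölder's inequality, give

$$c\|u-b\|^p\le D(u,b)\le C\|u-b\|^2(\|u\|+\|b\|)^{p-2}.$$

For $n>K$ and $b=z_n+e_{n-1}$, dissipativity and (10) give $\Phi'(b)(z_n-z_{n-1})\le0$. Hence $\Phi(z_n)-\Phi(z_{n-1})\le D(z_n,b)-D(z_{n-1},b)$, and so

$$\|z_n\|^p+c\|g_n+2e_{n-1}\|^p\le\|z_{n-1}\|^p+C\|e_{n-1}\|^2(\|z_n\|+\|e_{n-1}\|)^{p-2}.$$

Now use $\|g+2e\|^p\ge2^{1-p}\|g\|^p-\|2e\|^p$, the bound $\|e_{n-1}\|\le\nu\|g_{n-1}\|$, and Young's inequality. For small $\nu$ and some $c_1>0$,

$$\|z_n\|^p+2c_1\|g_n\|^p\le\|z_{n-1}\|^p+c_1\|g_{n-1}\|^p+C\nu^{2p/(p-2)}\|z_n\|^p.$$

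Summation and Gronwall's lemma give $\sum\|g_n\|^p\le Ch^p\exp(C\nu^{1/\kappa}/h)$. By Hölder's inequality, $\sum\|e_n\|\le C\nu h^{1/p}\exp(C\nu^{1/\kappa}/h)$, which is (16).

*An arbitrary norm.* Let $D_{n,j}=\|y_n^*-y_j^*\|$. Dissipativity with $\tau=h/2$ gives, for $K<j<n$,

$$2D_{n,j}\le\|y_n^*+y_{n-1}-y_j^*-y_{j-1}\|\le D_{n,j-1}+D_{n-1,j}+\|e_{n-1}\|+\|e_{j-1}\|.\tag{17}$$

Nonexpansiveness gives, for $n>K$,

$$D_{n,K}\le\|y_{n-1}-y_{K-1}\|\le D_{n-1,K}+\|e_{n-1}\|+\|z_K\|.\tag{18}$$

Let $s=12\nu\le\frac12$, $\lambda=(1-s^2)^{-1}$ and $\psi_l=(1-(1-s)^l)/s$. For $l\ge1$,

$$\psi_l-\lambda^{-1}\psi_{l-1}=s+(1-s)^l,\qquad2\psi_l-\psi_{l+1}-\lambda^{-1}\psi_{l-1}=s.\tag{19}$$

Choose $a=Ch$ at least as large as $\|z_K\|$, $\|g_K\|$ and $\|g_{K+1}\|$. We show by induction on $n$ that

$$D_{n,j}\le a(n-j)+a\lambda^n\psi_{n-j}\quad(K\le j\le n),\qquad\|e_n\|\le\tfrac12sa\lambda^n.$$

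The first bound is trivial for $j=n$. For $j=K<n$ it follows from (18) and (19). It then follows for $j=K+1,\dots,n-1$ in turn from (17) and (19).

The second bound holds for $n\le K+1$ by the choice of $a$. For larger $n$ it follows from

$$\|g_n\|\le D_{n,n-1}+D_{n-1,n-2}+2\|e_{n-1}\|+\|e_{n-2}\|\le6a\lambda^n.$$

Thus $\sum\|e_n\|\le C\nu\lambda^M$, which gives (16). □

Comparing (6) with (12), we obtain the table of Section 1.

**Corollary 5.1.** *Consider either a one-leg method of damping order $2d\ge4$ in the Euclidean norm, with $\kappa=\frac12-\frac1{2d}$, or implicit Euler in the $p$-norm, $2<p\le\infty$, with $\kappa=\frac12-\frac1p$. As $h\to0$:*

(i) *if $\nu\le c(h\log\frac1h)^\kappa$, then $\mathcal E(h,\nu)\to0$ with the extrapolation of Theorem 3.1 or 5.1, respectively;*

(ii) *if $\nu\ge C(h\log\frac1h)^\kappa$, then $\mathcal E(h,\nu)\to\infty$ for every predictor.*

*For implicit Euler and the family of all norms, the same holds with $\kappa=\frac12$.*

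## 6. SMOOTH PROBLEMS WITH RELATIVE RESIDUAL CONTROL

The Jacobians of Section 4 vary rapidly. We now exclude this and consider BDF2 in the Euclidean norm, with one inexact Newton step per time step:

*For $n=4$ step 1 until $M$ do*

*Set $y_n^0=4y_{n-1}-6y_{n-2}+4y_{n-3}-y_{n-4}$*

*Compute $s_n$ with*

$$F_n'(y_n^0)s_n=-F_n(y_n^0)+r_n,\qquad\|P_nr_n\|\le\theta_n\|P_nF_n(y_n^0)\|\tag{20}$$

*Set $y_n=y_n^0+s_n$.*

Let $B_n=\frac32I-hf'(y(t_n))$. We treat two controls, each with a weight matrix $W_n$ that is used only in the analysis:

- *scaled control:* $\theta_n\operatorname{cond}(P_nF_n'(y_n^0))\le\nu$, and $W_n=I$;
- *unscaled control:* $P_n=I$ and $\theta_n\le\nu$, and $W_n=B_n$.

Here $f$ is continuously differentiable but need not be dissipative, and $y\in C^3$. For a constant $\Lambda\ge1$, and for all relevant $n$ and all $s,t\in[0,1]$, we assume:

(H1) for some $\gamma\in[0,\Lambda]$, the matrix $A(t)=f'(y(t))-\gamma I$ is dissipative, invertible and $C^2$ in $t$, with $\|A(t)^{-1}A^{(i)}(s)\|\le\Lambda$ for $i=1,2$;

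(H2) $\|W_ny'''(t)\|\le\Lambda$, and $\|W_nW_{n-j}^{-1}-I\|\le\Lambda h$ for $1\le j\le4$;

(H3) whenever $\|W_n(u-y(t_n))\|\le h$,

$$\|W_nB_n^{-1}(F_n'(u)-B_n)W_n^{-1}\|\le\Lambda h^{-1/2}\|W_n(u-y(t_n))\|.$$

We take $h\le1/(2\Lambda)$, so that $\|B_n^{-1}\|\le1$. For $W_n=I$, (H3) is a centred form of the affine invariant Lipschitz condition of [5].

For example, let $f(y)=Ly+\varphi(y)$, where $L$ is any dissipative matrix. The hypotheses then hold for both controls, with $\Lambda$ depending only on bounds for the first three derivatives of $\varphi$ and $y$ and for $hLy'''$.

For sequences that vanish at negative indices, write $[x]_n=(\sum_{j=0}^n\|x_j\|^2)^{1/2}$.

**Lemma 6.1.** *Assume (H1) and put $Z_n=hA(t_n)$. Let $x_n=b_n=0$ for $n<4$, and let $\rho x_n=Z_nx_n+b_n$ for $n\ge4$. Put $q_n=\nabla^4x_n-2b_{n-2}$. Then, with $C=C(\Lambda)$,*

$$\|x_n\|\le Ch^{-1/2}[b]_n,\qquad[q]_n\le2[b]_n+Ch[x]_n.$$

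*Proof.* Theorem 2.1, applied to $x_n$, gives $\mathcal G_n-\mathcal G_{n-1}\le C\|b_n\|\mathcal G_n^{1/2}$. Hence $\|x_n\|\le C\sum_{j\le n}\|b_j\|$, and the first bound follows.

Let $z_n=\nabla^2x_n$ and $u_n=\nabla^2(Z_nx_n)=\rho z_n-\nabla^2b_n$. Expanding both sides verifies the identity

$$4\langle u_n,z_n\rangle=H_n-H_{n-1}+\|q_n\|^2-4\|b_n\|^2,\tag{21}$$

where $H_n=\|z_n-2b_n\|^2+\|2z_n-z_{n-1}+2b_{n-1}\|^2$.

For $n\ge4$ we also have $u_n=Z_n(z_n+\xi_n)$, with

$$\xi_n=Z_n^{-1}\big(2(\nabla Z_n)\nabla x_{n-1}+(\nabla^2Z_n)x_{n-2}\big).$$

Dissipativity gives $\langle u_n,z_n\rangle\le\|u_n\|\,\|\xi_n\|$. Put $X_i=[\nabla^ix]_n$. Summing (21), and using (H1) and $\rho=\frac12(3-w)\nabla$, we obtain

$$[q]_n^2\le4[b]_n^2+C(X_3+[b]_n)(hX_1+h^2X_0).$$

Kato's inequality [19] states that $\|Tx\|^2\le2\|x\|\,\|T^2x\|$ for a dissipative linear operator $T$ on a Euclidean space. With $T=-\nabla$ it gives $X_i^2\le2X_{i-1}X_{i+1}$ for $i=1,2,3$. Multiplying these yields $X_1X_3\le8X_0X_4$. Since also $X_i\le2^iX_0$ and $X_4\le[q]_n+2[b]_n$, we get

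$$[q]_n^2\le4[b]_n^2+ChX_0\big([q]_n+[b]_n+hX_0\big).$$

Completing the squares gives the second bound. □

**Theorem 6.1.** *Let $\nu<1/15$. For either control, assume (H1)–(H3) and $\|W_j(y_j-y(t_j))\|\le\Lambda h^3$ for $j\le3$. There are $h_0$ and $C$, depending only on $\Lambda$ and $\nu$, such that for $h\le h_0$ the matrices $F_n'(y_n^0)$ in (20) are invertible and*

$$\max_{n\le M}\|y_n-y(t_n)\|\le Ch^2.$$

*The conclusion is false for every $\nu>1/15$. If cubic extrapolation is replaced by quadratic extrapolation, it is false for every $\nu>0$.*

*Proof.* In this proof we use weighted, linearized versions of the earlier variables. For $n\ge4$ put

$$x_n=-W_nB_n^{-1}F_n(y(t_n)),\qquad\pi_n=W_n(y_n^0-y(t_n)),\qquad g_n=x_n-\pi_n,$$

and put $x_n=0$ for $n<4$. For $n\ge0$ define $e_n$ by $W_n(y_n-y(t_n))=x_n+e_n$, and let

$$\delta_n=h^3+h\sum_{j=0}^4\big(\|x_{n-j}\|+\|e_{n-j}\|\big).$$

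By (H2), the truncation error and $\nabla^4y(t_n)$ are $O(h^3)$ after multiplication by $W_n$. Also, $W_n$ commutes with $B_n$. The definition of $x_n$ therefore gives

$$\rho x_n=Z_nx_n+b_n,\qquad b_n=2e_{n-1}-\tfrac12e_{n-2}+O(\delta_n).\tag{22}$$

This also holds for $0\le n<4$, with $b_n=0$. Similarly, for $n\ge4$,

$$g_n=\nabla^4x_n+(\nabla^4-1)e_n+O(\delta_n)=q_n-4e_{n-1}+6e_{n-2}+O(\delta_n+\delta_{n-2}).\tag{23}$$

Assume inductively that $\|x_j+e_j\|\le h^{3/2}$ for $j<n$. Then $\|\pi_n\|\le Ch^{3/2}$. By (H3), $W_nB_n^{-1}F_n'(u)W_n^{-1}=I+O(h)$ on the segment from $y(t_n)$ to $y_n^0$. Hence $F_n'(y_n^0)$ is invertible, and

$$W_nB_n^{-1}F_n(y_n^0)=-g_n+O(\delta_n).$$

The scaled control implies $\|F_n'(y_n^0)^{-1}r_n\|\le\nu\|F_n'(y_n^0)^{-1}F_n(y_n^0)\|$. For the unscaled control, $W_nB_n^{-1}=I$. In both cases $\|W_nB_n^{-1}r_n\|\le\nu\|g_n\|+C\delta_n$. Since $e_n=W_ns_n-g_n$, (20) gives

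$$\|e_n\|\le\nu\|g_n\|+C\delta_n.$$

The same estimates hold at the earlier steps. By Lemma 6.1 and (22), $[q]_n\le5[e]_n+C[\delta]_n$. Then (23) yields

$$[e]_n\le15\nu[e]_n+C\big(h^{5/2}+h[x]_n+h[e]_n\big).$$

As $15\nu<1$, for small $h$ we get $[e]_n+[b]_n\le C(h^{5/2}+h[x]_n)$. The first bound of Lemma 6.1 now gives

$$\|x_n\|^2\le Ch^4+Ch\sum_{j\le n}\|x_j\|^2.$$

By Gronwall's lemma $\|x_j\|\le Ch^2$ for $j\le n$, and hence $\|e_n\|\le Ch^{5/2}$. For small $h$ this closes the induction. Since $\|W_n^{-1}\|\le1$, the error bound follows.

For the negative statements we use linear problems with $y(t)\equiv0$ and $\operatorname{cond}(F_n')=1$. They satisfy (H1)–(H3), and with $P_n=I$ both controls reduce to (3).

Let $\nu>1/15$, let $f(y)=-\ell y$ on $\mathbb R$, and take $y_n=y_n^*-\nu(y_n^0-y_n^*)$. A sequence $y_n=a(-t)^{-n}$ satisfies this recursion if

$$1=\nu\big((1+t)^4-1\big)-(1+\nu)\frac{2t+t^2/2}{3/2+h\ell}.$$

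For $h\ell$ fixed and large, the right-hand side vanishes at $t=0$ and exceeds $1$ at $t=1$. So there is a root $t\in(0,1)$ independent of $h$.

For quadratic extrapolation, identify $\mathbb R^2$ with $\mathbb C$. For small $\omega>0$ take

$$hf(y)=i\big(\operatorname{Im}\rho(e^{-i\omega})\big)y,\qquad y_n=a(1+\omega^4)^ne^{in\omega}.$$

Then $|y_n-y_n^*|\le C\omega^4|y_n|$ by (4), while $|y_n-y_n^0|=|\nabla^3y_n|\ge c\omega^3|y_n|$. Thus (3) holds if $\omega$ is a small multiple of $\nu$.

In both examples we take $a$ to be a small multiple of $h^3$, and then $|y_M|\to\infty$ as $h\to0$. □

With the unscaled control, Theorem 6.1 places no bound on $\operatorname{cond}(F_n')$, whereas the condition of [5] would require $\theta_n<1/\operatorname{cond}(F_n')$. The theorem also shows that the customary quadratic predictor of BDF2 does not suffice under a purely relative control, even for linear problems with constant coefficients.
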